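# Tight Trade-Off Between Transmissions and Subgradient Evaluations in Deterministic Event-Triggered Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines what an event-triggered mechanism can save, and what it must pay, when $N$ agents minimize a sum of Lipschitz convex functions over a common compact convex set. Protocols are deterministic, their worst-case bounds are independent of the dimension, and the normalized accuracy is $1/D$ with $D\ge72N$. Firstly, an event-triggered subgradient projection algorithm is constructed for any known connected undirected graph. If $\gamma$ is the fractional domination number and $1\le s\le\min\{\sqrt N,N/\gamma\}$ is an integer, it uses $O(ND/s)$ transmissions and $O(sD^2)$ subgradient evaluations in total. Secondly, every protocol with $M$ transmissions and $Q$ evaluations is shown to satisfy $MQ=\Omega(ND^3)$, whatever its triggering rule, its message length, and its fixed or switching topology. Relative to the best time-triggered protocol, each factor saved in transmissions is therefore paid in evaluations. Finally, all achievable pairs $(M,Q)$ are characterized up to universal constants on every connected undirected graph, for a given sum of the Lipschitz constants.

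**INDEX TERMS** Multiagent system, distributed optimization, event-triggered, subgradient method, communication complexity, lower bound.

## I. INTRODUCTION

An agent in a distributed subgradient method spends two resources: it evaluates subgradients of its private objective, and it transmits to its neighbors. An event-triggered mechanism lets it stay silent until a local test fails. Li and Mu [1] combine such a mechanism with the step-size $1/\sqrt{l+1}$ and report the rate $O(\ln(L+1)/\sqrt L)$. In their simulation, each agent evaluates a subgradient at every step and transmits at about one third of the steps. This leaves open how large the saving can be, and whether the work of the silent agents is necessary.

### A. SUBGRADIENT EVALUATIONS

Distributed subgradient methods were analyzed in [2], and step-sizes that are not square summable were treated in [3], [4]. Let $1/D$ be the normalized accuracy. The guarantees for these methods require at least of order $D^2$ evaluations from each agent. In high dimension, a single machine needs $\Omega(D^2)$ evaluations [5]. For a sum of $N$ functions with proximal oracles, Woodworth and Srebro [6] proved that deterministic methods need $\Theta(ND)$ oracle calls, while randomized methods need about $\sqrt ND$ at high accuracy.

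### B. COMMUNICATION COMPLEXITY

Under a span restriction on the iterates, $\Omega(D)$ communication rounds are necessary [7]. Up to network factors, $O(D)$ rounds and $O(D^2)$ evaluations per agent are attained together on fixed graphs [8], [9] and on time-varying graphs [10]. Updates with different periods are studied in [11]. Thus the two resources do not compete when rounds are counted. However, a round count does not register silence, so it cannot measure the effect of a trigger.

### C. EVENT-TRIGGER MECHANISM

Edge-based triggers for the subgradient method appear in [12], [1], and event-triggered broadcasting for a primal-dual method appears in [13]. Lazy aggregation [14] provably saves uploads for smooth objectives with sufficiently different smoothness constants. Triggers with an internal dynamic variable were introduced in [15]. These works analyze particular rules and do not give limits valid for all rules.

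This paper counts the total number $M$ of transmissions and the total number $Q$ of evaluations. For deterministic protocols with dimension-independent bounds and $D\ge72N$, it makes three contributions.

1) The central result is the exchange law $MQ=\Omega(ND^3)$. It allows arbitrary messages and needs no span restriction. It also holds on switching digraphs.

2) On a connected undirected graph, the law is attained for every saving factor up to $\min\{\sqrt N,N/\gamma\}$. The algorithm stops within $O(D^2)$ time steps, with a constant independent of the network.

3) On such a graph, with the sum of the Lipschitz constants given, the achievable budgets are described up to universal constants by
$$M\gtrsim(\sqrt N+\gamma)D,\qquad Q\gtrsim D^2,\qquad MQ\gtrsim ND^3 .$$
Hence both resources can be minimized together, up to a bounded factor, only when $\gamma$ is of order $N$.

Section II gives the model and the algorithm. Section III proves the bounds, Section IV applies them to two examples, and Section V concludes.

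*Notations:* $\|\cdot\|$ is the Euclidean norm, $(a)_+=\max\{a,0\}$, and $P_{\mathcal X}$ is the projection onto $\mathcal X$. All constants in $O$, $\Omega$ and $\Theta$ are universal from Section II on.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. GRAPH THEORY

Let $\mathcal G$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Agent 1 is called the root. Let $\mathcal N_i$ consist of $i$ and its neighbors. The fractional domination number is the common value of the dual linear programs
$$\gamma=\min_{\beta\ge0}\Big\{\sum_v\beta_v:\sum_{v\in\mathcal N_i}\beta_v\ge1\ \forall i\Big\}=\max_{\omega\ge0}\Big\{\sum_i\omega_i:\sum_{i\in\mathcal N_v}\omega_i\le1\ \forall v\Big\}.\tag{1}$$
It satisfies $1\le\gamma\le N$, and $\gamma=N/(\Delta+1)$ on a $\Delta$-regular graph.

*Lemma 1:* Let $p_i>0$ be weights with sum 1. Then $\mathcal V$ can be partitioned into levels $j=0,1,\dots$ with the following properties.

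(a) Level $j$ has weight at most $8^{-j}$.

(b) Each level has at most $4\gamma$ *heads* in $\mathcal V$, and each agent $i$ of the level has a head in $\mathcal N_i$.

(c) The heads of a level lie on a closed walk from the root of length at most $22\gamma$.

*Proof:* Start with $Z=\{1\}$. While some vertex has distance exactly 3 from $Z$, add it to $Z$ and record a shortest path to the previous set. The sets $\mathcal N_v$, $v\in Z$, are disjoint, so $|Z|\le\gamma$. The root and the recorded paths form a connected subgraph with at most $3\gamma$ edges, within distance 2 of every vertex.

For any $S\subseteq\mathcal V$, averaging with an optimal $\beta$ shows that some $\mathcal N_v$ contains at least a fraction $1/\gamma$ of the weight of $S$. Hence at most $\lceil3\gamma\rceil$ greedily chosen heads cover all but a fraction $e^{-3}<1/8$ of the unassigned weight. The newly covered agents form the next level. Attach each head to the subgraph by at most two edges, and traverse a spanning tree of the result twice. ■

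### B. CONVEX OPTIMIZATION

A *tangent* of a convex function at $v$ is an affine minorant that is exact at $v$. A *model* is a convex combination of tangents. Models of a 1-Lipschitz function are minorants with slopes of norm at most 1.

Let $\mathcal X$ be closed and convex, $\Psi(x)=\frac12\|x\|^2-\langle z,x\rangle+\text{const}$, and $u=P_{\mathcal X}[z]$. Then
$$\Psi(x)\ge\Psi(u)+\tfrac12\|x-u\|^2,\quad x\in\mathcal X,\tag{2}$$
$$P_{\mathcal X}[u+\lambda(z-u)]=u,\quad\lambda\ge0.\tag{3}$$

### C. PROBLEM FORMULATION

The agents solve
$$\text{minimize } f(x)=\sum_{i=1}^Nf_i(x)\quad\text{subject to } x\in\mathcal X\subset\mathbb R^n.\tag{4}$$

*Assumption 1:* The set $\mathcal X$ is closed and convex, contains 0, and lies in the ball $\|x\|\le R$.

*Assumption 2:* Each $f_i$ is convex and $C_i$-Lipschitz on $\mathbb R^n$, and $\sum_iC_i=C$. Agent $i$ accesses $f_i$ only by *evaluations*. An evaluation returns the value and one subgradient at a query point, that is, one tangent.

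*Assumption 3:* The accuracy $\varepsilon$ satisfies $D:=CR/\varepsilon\ge72N$.

The graph, the set $\mathcal X$ and these constants are known to all agents. In each time step, an agent may make one evaluation and then one *transmission*. A transmission is an arbitrary finite list of real numbers, heard by all neighbors. Other local computation, including projection, is free.

A *protocol* specifies each agent's actions as deterministic Borel functions of the clock and its own history. Thus silence may carry information. A protocol is *time-triggered* if the transmitters at each step are fixed in advance.

*Definition 1:* Given $\mathcal G,C,R,\varepsilon$, a pair $(M,Q)$ is *achievable* if there is a finite $H$ with the following property. For every $n$, $\mathcal X$ and $(C_i)$, some protocol, on all admissible objectives and subgradient choices,

(a) uses at most $M$ transmissions and $Q$ evaluations in total;

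(b) stops within $H$ steps and queries only points of norm at most $H$;

(c) leaves every agent with a point $x\in\mathcal X$ satisfying $f(x)-\min_{\mathcal X}f\le\varepsilon$.

The number $H$ may be arbitrarily large, but it may not depend on $n$.

### D. EVENT-TRIGGERED SUBGRADIENT PROJECTION ALGORITHM

Put
$$p_i=\frac12\Big(\frac{C_i}C+\frac1N\Big),\qquad\phi_i(x)=\frac{f_i(Rx)}{2CRp_i},\qquad F=\sum_ip_i\phi_i,$$
and replace $\mathcal X$ by $\mathcal X/R$. Each $\phi_i$ is 1-Lipschitz. Let $F^*=\min_{\mathcal X}F$.

The parameters are an integer $1\le s\le\sqrt N$, a threshold $\delta\in(0,1]$, and a power of two $K\ge N$. Set $\sigma=s/N$.

Apply Lemma 1 and assign each agent to one head. In each level, divide the agents of each head into *groups* of size $s$ and at most one smaller group. A group $g$ of level $j$ has weight $p_g=\sum_{i\in g}p_i$ and period $\pi_g=2^j$. Since $p_i\ge1/(2N)$, a nonempty level $j\ge1$ satisfies $4^j\le8^j/2\le N$. Therefore
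$$\sum_gp_g\pi_g\le\frac43,\qquad\pi_g\le\sqrt N\le\frac1\sigma,\qquad\sigma^2\le2p_i.\tag{5}$$

Agent $i$ stores a vector $c_i$ and a model $a_i$ of $\phi_i$, whose slope $y_i$ is known to its head. The head of $g$ stores a vector $w_g$. A token carrying a vector $z$ travels between the heads. Three operations are used, where $u=P_{\mathcal X}[z]$.

**Test.** On hearing $u$, agent $i$ defines, for affine functions $b$,
$$V(b)=b(u)-\sigma\|\nabla b-c_i\|^2.$$
It sets $b=a_i$ and $\alpha=\min\{1,\delta/(8\sigma)\}$, and repeats the following.

1) Evaluate a tangent $\ell$ of $\phi_i$ at $v=u-2\sigma(\nabla b-c_i)$.

2) If $\ell(v)-b(v)\le\delta$, stop and *accept* silently, with witness $v_i=v$.

3) Replace $b$ by $(1-\alpha)b+\alpha\ell$. If now $V(b)>V(a_i)+\delta$, stop and *object*. In that case let $a_i'$, with slope $y_i'$, maximize $V$ on the segment from $a_i$ to $b$.

**Trigger.** One objecting agent transmits $y_i'$, and
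$$z\leftarrow z-\sigma(y_i'-y_i),\qquad a_i\leftarrow a_i'.\tag{6}$$

**Move.** If all members of $g$ accept, the head takes a step of length $\theta$:
$$u^+=P_{\mathcal X}\Big[\frac{z-\theta\sum_{i\in g}p_i(y_i-w_g)}{1+\theta p_g}\Big],\qquad z\leftarrow z-\theta\sum_{i\in g}p_i(y_i+u^+-w_g).\tag{7}$$
It announces $(u^+,\theta)$, and each member updates
$$c_i\leftarrow c_i+\tfrac\theta2(u^+-v_i).\tag{8}$$
By (3), the new $z$ projects to $u^+$.

Let $\tau$ be the length remaining in the current visit. The head takes $\theta=\tau$ if this gives $\|u^+-u\|^2\le4\sigma\delta$. Otherwise it finds by bisection a $\theta\in(0,\tau)$ with
$$\sigma\delta\le\|u^+-u\|^2\le4\sigma\delta.$$
This is possible because $u^+$ is continuous in $\theta$ and equals $u$ at $\theta=0$. Triggers and moves with $\theta<\tau$ are called *interruptions*.

**Algorithm 1**

*Initialize:* given models $a_i^0$, set $a_i=a_i^0$, $c_i=0$, $w_g=0$ and $z=-2s\sum_ip_i\nabla a_i^0$.

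For $k=0,\dots,K-1$:

1. For each level $j$ with $2^j\mid k$, pass the token along its walk. Each group $g$ of the level is *visited* once, as follows.
   - If $k>0$, set $w_g\leftarrow2\bar x-w_g$, where $\bar x$ is the mean of $x(k-\pi_g),\dots,x(k-1)$.
   - Set $\tau=\pi_g$. While $\tau>0$, the head broadcasts $u$ and all members test. If someone objects, the first objector triggers. Otherwise the head moves and sets $\tau\leftarrow\tau-\theta$.
   - Set $w_g\leftarrow2\bar u-w_g$, where $\bar u=\pi_g^{-1}\sum\theta u^+$, summed over the moves of this visit.
2. With $\bar w=\sum_gp_gw_g$, the root sets $x(k)=P_{\mathcal X}[(z+\bar w)/2]$ and $z\leftarrow z+\bar w-x(k)$.

*Output:* the ergodic average $\hat x=K^{-1}\sum_kx(k)$.

*Remark 1:* The token also carries $\bar x$ and the running value of $\bar w$, so a message contains at most three vectors. After a test, the members have consecutive slots of two time steps. The broadcast that follows the first objection cancels the remaining slots.

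*Remark 2:* The ingredients have known origins. The token follows incremental methods [16] and dual averaging [17]. A trigger resembles a dual coordinate ascent step [18], and the test is a conditional gradient method in subgradient form [19]. The reflections of $w_g$ are those of Peaceman–Rachford splitting [20]. For local inner loops and multiple periods, see [8], [11].

## III. MAIN RESULTS

### A. THE PROPERTIES OF THE TEST AND OF ONE RUN

*Lemma 2:* A test uses at most $3+16\sigma/\delta$ evaluations. If agent $i$ accepts, then
$$\phi_i(v_i)-a_i(v_i)+\frac1{4\sigma}\|u-v_i-2\sigma(y_i-c_i)\|^2\le2\delta.\tag{9}$$
If it objects, then
$$V(a_i')-V(a_i)\ge\max\{\delta,\ \sigma\|y_i'-y_i\|^2\}.\tag{10}$$

*Proof:* For $v=u-2\sigma(\nabla b-c_i)$ and any affine $b'$, expansion gives
$$V(b')-V(b)=(b'-b)(v)-\sigma\|\nabla b'-\nabla b\|^2.\tag{11}$$
Hence each replacement of $b$ raises $V$ by more than $\alpha\delta-4\sigma\alpha^2\ge\alpha\delta/2$. So there are at most $\lceil2/\alpha\rceil\le3+16\sigma/\delta$ evaluations.

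At acceptance, (11) with $b'=a_i$ gives
$$(b-a_i)(v_i)+\sigma\|\nabla b-y_i\|^2=V(b)-V(a_i)\le\delta.$$
Add $\phi_i(v_i)-b(v_i)\le\delta$ and use $u-v_i-2\sigma(y_i-c_i)=2\sigma(\nabla b-y_i)$ to get (9).

At an objection, $V(a_i')\ge V(b)>V(a_i)+\delta$. The derivative of $V$ at $a_i'$ towards $a_i$ is nonpositive. Thus (11), expanded at $a_i'$, gives the other half of (10). ■

For models $a=(a_i)$, define the deficiency
$$\Gamma(a)=F^*-\min_{\mathcal X}\sum_ip_ia_i\ge0.$$

*Lemma 3:* Algorithm 1 terminates, and all query points have norm less than 10. Let $I$ be the number of interruptions. Each agent can compute a model $\bar a_i$ such that
$$K\big(F(\hat x)-F^*\big)+K\Gamma(\bar a)+\tfrac12\sigma\delta I\le2s\Gamma(a^0)+20K\delta+4.\tag{12}$$

*Proof:* **Step 1:** Define a potential. Start from $\Psi(x)=\frac12\|x\|^2+2s\sum_ip_ia_i^0(x)$, and add to $\Psi$

- $\sigma(a_i'-a_i)(x)$ at a trigger;
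- $\theta\sum_{i\in g}p_i[a_i(x)+\langle u^+-w_g,x-u^+\rangle]$ at a move;
- $\sum_gp_g\langle x(k)-w_g,x-x(k)\rangle$ at a root step.

Then $\nabla\Psi(x)=x-z$ at all times. Put
$$W=\min_{\mathcal X}\Psi-\sum_i\Pi_i,\qquad\Pi_i=p_i\|c_i\|^2+\sigma^2\|y_i-c_i\|^2.$$
Since $N\sigma^2\le1$, initially $W\ge2s(F^*-\Gamma(a^0))-1$.

**Step 2:** Estimate root steps and triggers. By (3), the minimizer after a root step is $x(k)$, where the added term vanishes. So $W$ does not decrease.

By (2), a trigger raises $\min_{\mathcal X}\Psi$ by at least $\sigma(a_i'-a_i)(u)-\frac12\sigma^2\|y_i'-y_i\|^2$. By (10), it raises $W$ by at least
$$\sigma\big(V(a_i')-V(a_i)\big)-\tfrac12\sigma^2\|y_i'-y_i\|^2\ge\tfrac12\sigma\delta.\tag{13}$$

**Step 3:** Estimate a move. By (2), $\min_{\mathcal X}\Psi$ rises by at least $\frac12\|u^+-u\|^2+\theta\sum_{i\in g}p_ia_i(u^+)$. Let $e_i=u^+-v_i$ and $r_i=e_i-2\sigma(y_i-c_i)$. From (9) and $\|u^+-u\|^2\le4\sigma\delta$, we have $\|r_i\|^2\le24\sigma\delta$. By (8), the new value $\Pi_i^+$ satisfies
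$$\theta p_ia_i(u^+)-(\Pi_i^+-\Pi_i)=\theta p_ia_i(v_i)+\theta(p_i+\sigma^2)\Big[\langle y_i-c_i,e_i\rangle-\frac\theta4\|e_i\|^2\Big].$$
Since $\theta\le1/\sigma$, the bracket is at least
$$\sigma\|y_i-c_i\|^2-\frac{\|r_i\|^2}{4\sigma}\ge-6\delta.$$
Also $p_i+\sigma^2\le3p_i$ and $a_i(v_i)\ge\phi_i(v_i)-2\delta$. Therefore the move raises $W$ by at least
$$\tfrac12\|u^+-u\|^2+\theta\sum_{i\in g}p_i\big(\phi_i(v_i)-20\delta\big).\tag{14}$$
The first term is at least $\sigma\delta/2$ if the move is an interruption.

**Step 4:** Prove boundedness and termination. Update (8) is the convex combination
$$c_i\leftarrow(1-\theta\sigma)c_i+\theta\sigma\big(y_i+r_i/(2\sigma)\big).$$
Hence $\|c_i\|\le1+\sqrt{6N}$, and every query point has norm at most $1+2\sigma(2+\sqrt{6N})<10$.

Within one visit, the lengths $\theta$ sum to at most $\pi_g$, so the second terms of (14) have partial sums bounded below. Moreover, $W\le\Psi(0)$ stays bounded above. Indeed, the trigger terms telescope, $a_i(0)\le\phi_i(0)$, and $w_g$ is fixed during the loop. By (13) and (14), the visit has finitely many interruptions.

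**Step 5:** Sum the reflections. Fix $x\in\mathcal X$. The map $u\mapsto\langle u-w,x-u\rangle$ is concave, and
$$\langle u-w,x-u\rangle=\tfrac14\big(\|w-x\|^2-\|2u-w-x\|^2\big).$$
Let $p_gB_g(x)$ be the sum of the inner-product terms of group $g$ in the final $\Psi$. Apply Jensen's inequality to the moves of each visit, and then to the following $\pi_g$ root steps. Perform the reflection about $\bar x$ once more at $k=K$. The resulting bounds telescope to
$$B_g(x)\le\frac{\pi_g}4\big(\|x\|^2-\|w_g-x\|^2\big)\le\frac{\pi_g}4\big(2\|w_g\|-\|w_g\|^2\big)\le\pi_g-\frac{\pi_g}2\|w_g\|.$$

Let $\hat u_g=K^{-1}\sum\theta u^+$ and $\hat v_i=K^{-1}\sum\theta v_i$, summed over all moves of the group $g\ni i$. Their lengths add up to $K$. Each period changes $w_g$ by $2(\bar x-\bar u)$, so finally $\pi_gw_g=2K(\hat x-\hat u_g)$. By (8), finally $2c_i=K(\hat u_g-\hat v_i)$. Using $\|c_i\|^2\ge2\|c_i\|-1$, we obtain
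$$B_g(x)\le\pi_g-K\|\hat x-\hat u_g\|,\qquad\Pi_i\ge p_i\big(K\|\hat u_g-\hat v_i\|-1\big).\tag{15}$$

**Step 6:** Combine the estimates. Define
$$(K+2s)p_i\bar a_i=(2sp_i-\sigma)a_i^0+\sigma a_i^{\rm final}+p_i\sum\theta a_i,$$
where the sum uses the model current at each move of the agent's group. Since $2sp_i\ge\sigma$, the function $\bar a_i$ is a model. At the end of the run,
$$\Psi(x)=\tfrac12\|x\|^2+(K+2s)\sum_ip_i\bar a_i(x)+\sum_gp_gB_g(x).$$
Evaluate this at a minimizer of $\sum_ip_i\bar a_i$ on $\mathcal X$. By (5) and (15),
$$W\le3+(K+2s)\big(F^*-\Gamma(\bar a)\big)-K\sum_ip_i\|\hat x-\hat v_i\|.$$
On the other hand, Steps 1–3 and convexity give
$$W\ge2s\big(F^*-\Gamma(a^0)\big)-1+K\sum_ip_i\phi_i(\hat v_i)-20K\delta+\tfrac12\sigma\delta I.$$
Since $\phi_i(\hat x)\le\phi_i(\hat v_i)+\|\hat x-\hat v_i\|$, inequality (12) follows. ■

### B. THE REDUCTION OF ARBITRARY PROTOCOLS TO A SPAN GAME

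For the lower bounds, scale so that $C=R=1$, and let $\mathcal X$ be the unit ball. Then $\varepsilon=1/D$.

The *span game* is played in a fixed space $\mathbb R^m$. Agent $i$ has a subspace $\mathcal M_i$, its memory, initially $\{0\}$. A single player sees everything and has two moves.

- *Query* agent $i$ at $\xi\in\mathcal M_i$. The adversary answers with an affine function from a fixed finite set, and its slope is added to $\mathcal M_i$.
- *Transmit* from agent $i$. All of $\mathcal M_i$ is added to the memory of each neighbor.

The adversary *wins* if, whenever the play stops, it can exhibit convex 1-Lipschitz functions $\phi_i$ with two properties. Every answer to agent $i$ is a tangent of $\phi_i$ at the query point. At every point of $\mathcal M_1$, the function $\sum_iC_i\phi_i$ exceeds its minimum over the unit ball by at least $2\varepsilon$.

The next proof combines random embeddings, as in [6], with the repair of inexact answers, as in [21].

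*Lemma 4:* Suppose that, for some $(C_i)$, the adversary wins all plays with at most $M$ transmissions and $Q$ queries. Then $(M,Q)$ is not achievable. To exclude time-triggered protocols, the adversary may be told the order of transmissions in advance.

*Proof:* **Step 1:** Simulate a protocol. Suppose that $(M,Q)$ is achievable, and choose $\eta>0$ with $(3Q+4)\eta<\varepsilon$. Take a protocol in dimension $n>m$ and a linear isometry $U:\mathbb R^m\to\mathbb R^n$.

When agent $i$ makes its $j$th query $x$, the player queries $\xi=P_{\mathcal M_i}[U^Tx]$ and receives $\ell_{ij}$. Put
$$\tilde\ell_{ij}=\ell_{ij}\circ U^T-3j\eta.$$
The agent is given $C_i$ times the first of $\tilde\ell_{i1},\dots,\tilde\ell_{ij}$ that is largest at $x$. Transmissions are copied into the game, simultaneous ones in order of index. The simulation is halted if a bound of Definition 1(a), (b) is about to be violated.

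**Step 2:** Choose $U$. A *record* lists, for each of the at most $H$ time steps, who queries, what the adversary answers, and who transmits. The number of records is finite and independent of $n$. A record determines all memories.

Fix a record. By induction on time, the history of agent $i$ in a simulation with this record is a Borel function of the restriction $U|_{\mathcal M_i}$. Indeed, its answers have slopes in $U\mathcal M_i$, the memory of each sender has been added to $\mathcal M_i$, and all silences are specified by the record. Thus each query or output $x$ is a Borel function of $U|_{\mathcal M_i}$. Extend this function to all $U$ by substituting zero for any undefined or inadmissible action. We may assume $H\ge1$, so $\|x\|\le H$.

Let $U$ be uniformly distributed. Given $U|_{\mathcal M_i}$, the image of a unit vector orthogonal to $\mathcal M_i$ is uniform on the unit sphere of $(U\mathcal M_i)^\perp$. Hence
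$$\mathbb E\,\operatorname{dist}(U^Tx,\mathcal M_i)^2\le\frac{mH^2}{n-m}.$$
Apply Markov's inequality and a union bound over records, agents and times. For large $n$, there is a $U$ for which all these distances are at most $\eta$. Fix this $U$.

**Step 3:** Construct the instance. With the adversary's final functions, define
$$\tilde\phi_i=\max\Big\{\phi_i\circ U^T-3(Q+1)\eta,\ \max_j\tilde\ell_{ij}\Big\}.$$
This function is convex and 1-Lipschitz, and $0\le\phi_i\circ U^T-\tilde\phi_i\le3(Q+1)\eta$.

At the $j$th query $x$ of agent $i$, Step 2 gives $\tilde\ell_{ij}(x)\ge\phi_i(U^Tx)-(3j+2)\eta$. This exceeds the first term of the maximum and every $\tilde\ell_{ij'}(x)$ with $j'>j$. So the agent received a true tangent of $C_i\tilde\phi_i$.

The simulation is therefore a run on the admissible instance $f_i=C_i\tilde\phi_i$, and it cannot have been halted early. By Step 2, the output of agent 1 has error at least $2\varepsilon-(3Q+4)\eta>\varepsilon$. This is a contradiction. ■

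### C. THE TRADE-OFF BETWEEN TRANSMISSIONS AND EVALUATIONS

*Theorem 1 (Achievability):* Let Assumptions 1–3 hold on a connected undirected graph, and let $1\le s\le\min\{\sqrt N,N/\gamma\}$ be an integer. Two runs of Algorithm 1 solve (4) to accuracy $\varepsilon$ within $O(D^2)$ time steps, with
$$M=O(ND/s),\qquad Q=O(sD^2).$$
For $s=1$, these bounds on $M$ and $Q$ are also attained by a time-triggered protocol.

*Proof:* **Step 1:** Bound the error. Let $K$ be the least power of two with $K\ge152D$. In the first run, let $a_i^0$ be a tangent at 0 and let $\delta=1/s$. Then $\Gamma(a^0)\le1$. Since $s^2\le N\le K$, the right side of (12) is at most $26K/s$. Hence
$$\Gamma(\bar a)\le26/s,\qquad I\le52KN/s.$$
Start the second run from $\bar a$, with $\delta=1/K$. The right side of (12) is now at most 76, so
$$F(\hat x)-F^*\le76/K,\qquad I\le152KN/s.$$
In the original scale, the error is at most $152CR/K\le\varepsilon$.

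**Step 2:** Count the resources of one run. Level $j$ has at most $4\gamma+N/s$ groups and is toured $K/2^j$ times. Since $\gamma\le N/s$, there are $O(KN/s)$ visits and token passes. The inner loop is executed once per visit and once more per interruption, with at most two transmissions each time. Initialization and distribution of the output cost $O(N)$ transmissions. Thus $M=O(KN/s)$.

There are at most $NK+sI=O(NK)$ individual tests. By Lemma 2, each takes at most $3+16\sigma K\le19sK/N$ evaluations. Thus $Q=O(sK^2)$. Members test in parallel, so each execution of the loop takes $O(sK/N+s)$ steps. The total time is $O(K^2+NK)=O(D^2)$.

**Step 3:** Give the time-triggered version. Take $s=1$ and a single level in which each agent is its own head and its own group. Let the token traverse a spanning tree. Then (5) holds, so Lemma 3 and Step 1 apply. All interruptions are internal, and the $O(NK)$ token passes occur in a fixed order. Allotting each visit as many steps as the whole evaluation budget also fixes their times. ■

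The lower bounds use the chain construction of [7], [6]. For a constant $\xi_0>0$ and coordinates $\xi_1,\dots,\xi_K$, define the *links*
$$\Lambda_k=(\xi_{k-1}-\xi_k)_+,\qquad k=1,\dots,K.$$
Any sum of distinct links is $\sqrt K$-Lipschitz. All links vanish when every coordinate equals $\xi_0$, whereas
$$\xi_K=0\quad\Longrightarrow\quad\sum_{k=1}^K\Lambda_k\ge\xi_0.\tag{16}$$
The next theorem adapts two arguments of [6] to transmissions on a graph.

*Theorem 2 (Transmissions):* Let Assumptions 1–3 hold. Every achievable pair satisfies $M=\Omega((\sqrt N+\gamma)D)$. Even if all $C_i$ are equal, $M\ge\sqrt ND/60$, and time-triggered protocols need $M=\Omega(ND)$.

*Proof:* In each case, $\phi_i$ is $K^{-1/2}$ times the sum of the links held by agent $i$. An answer keeps the affine parts of those links that are positive at the query point. The *depth* of a memory is the largest index of a chain coordinate that does not vanish on it, or zero if there is none. A query at depth $h$ can raise the depth only to $h+1$, and only if the agent holds $\Lambda_{h+1}$.

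**Step 1:** Prove the term $\sqrt ND$. Let $C_i=1/N$, $N'=\lfloor N/2\rfloor$ and $K=\lfloor D/(8\sqrt N)\rfloor$. Form $N'$ pairs, each with a chain in its own coordinates and $\xi_0=(N'K)^{-1/2}$. One member holds the odd links and the other holds the even links. The minimum over the unit ball is zero.

In one chain, let $h$ be the largest depth transmitted so far. Nonmembers have depth at most $h$. Members have depth at most $h+1$, since neither holds consecutive links. So $h$ increases only when a member transmits, and then by at most one.

If $M<N'(K-1)/2$, the last coordinate therefore vanishes on all memories in at least $N'/2$ chains. By (16), the error is at least
$$\frac{\sqrt{N'}}{2NK}\ge\frac1{4\sqrt NK}\ge2\varepsilon.$$
Lemma 4 and Assumption 3 give $M\ge N'(K-1)/2\ge\sqrt ND/60$. This also settles the remaining claims when $\gamma<6$ or $N<6$, respectively.

**Step 2:** Prove the term $\gamma D$ for $\gamma\ge6$. Let $C_i=\omega_i/\gamma$, with $\omega$ optimal in (1). Each transmission reaches weight at most $1/\gamma$. Since $C_i\le1/6$, the agents can be split into an odd and an even class, each of weight at least $1/3$. Put $K=\lfloor D/12\rfloor$ and $\xi_0=K^{-1/2}$. Divide the play into stages, each ending after $\lfloor\gamma/6\rfloor$ transmissions.

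The odd class holds $\Lambda_1$. During stage $k$, the adversary uses only $\Lambda_1,\dots,\Lambda_k$. At its end, $\Lambda_{k+1}$ is given to those agents of the class with the parity of $k+1$ that heard nothing in this stage. They have weight at least $1/6$ and depth at most $k-1$. So the new link vanishes at all their earlier queries, and their answers remain tangents. When the play stops, the remaining links are assigned by the same rule, with empty stages.

If $M<(K-1)\lfloor\gamma/6\rfloor$, all depths are less than $K$. By (16), the error is at least $1/(6K)\ge2\varepsilon$, and Lemma 4 applies.

**Step 3:** Treat time-triggered protocols for $N\ge6$. Take $C_i=1/N$, with classes and a chain as in Step 2, and stages of $\lfloor N/6\rfloor$ transmissions. Give $\Lambda_k$ in advance to those agents of the class with the parity of $k$ that are not scheduled to transmit in stage $k$. They have weight at least $1/6$.

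By induction, during stage $k$ these agents have depth at most $k$, and all others have depth at most $k-1$. As in Step 2, $M\ge(K-1)\lfloor N/6\rfloor$. ■

For the exchange law, each link is hidden behind a mask. An agent can remove its mask by making $t$ evaluations itself, or by pooling the answers of about $K/t$ agents. The link is then given only to agents that have not removed their masks.

*Theorem 3 (Exchange Law):* Let Assumptions 1–3 hold. On every graph, and even if all $C_i$ are equal, every achievable pair satisfies
$$Q\ge\frac{K^2}{24},\qquad MQ\ge\frac{NK^3}{96},\qquad\text{where }K=\Big\lfloor\frac D{24}\Big\rfloor.\tag{17}$$

*Proof:* **Step 1:** Define the instances. Let $C_i=1/N$, and note that $K\ge3N$. Put
$$\nu=\Big\lfloor\frac{2M}K\Big\rfloor+1,\qquad\bar\nu=\min\{\nu,N\},\qquad t=\Big\lfloor\frac K{3\bar\nu}\Big\rfloor\ge\frac K{6\bar\nu}.$$
A point $\xi$ has coordinates $\xi_k$, $d_k$ and $\zeta_{kir}$, for $1\le k\le K$, $i\in\mathcal V$ and $1\le r\le t$. Let $\xi_0=(2K)^{-1/2}$. Agent $i$ *owns* the linear forms
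$$h_{kir}=d_k+\sqrt K\,\zeta_{kir}.$$
Its masks are
$$J_{ik}=\max\Big\{0,\ -\xi_{k-1},\ \max_r2(\xi_{k-1}-h_{kir}),\ \max_{j\in\mathcal V,\,r}(h_{kjr}-\xi_{k-1})\Big\},\tag{18}$$
and $J_{i,K+1}=0$. The pieces in the last family are called *walls*. They stop an agent from exploiting a few forms with large coefficients. A different wall function restricts informative queries in [22].

For sets $S_1,\dots,S_K\subseteq\mathcal V$ to be chosen, let
$$\phi_i=\frac1{4\sqrt K}\max_{1\le k\le K+1}T_{ik},\qquad T_{ik}=J_{ik}+\sum_{j<k:\ i\in S_j}\Lambda_j.\tag{19}$$
Each affine piece of $T_{ik}$ has slope of norm at most $2\sqrt{K+2}+\sqrt K\le4\sqrt K$. So $\phi_i$ is convex and 1-Lipschitz. Only finitely many pieces occur over all choices of the sets.

Each $\phi_i$ is nonnegative and vanishes at the unit vector with $\xi_k=d_k=\xi_0$ and $\zeta=0$. If all $|S_k|\ge N/2$, then the term $T_{i,K+1}$ and (16) give
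$$\xi_K=0\quad\Longrightarrow\quad\frac1N\sum_i\phi_i(\xi)\ge\frac{\xi_0}{8\sqrt K}\ge\frac1{12K}\ge2\varepsilon.\tag{20}$$

**Step 2:** Describe the adversary. A stage ends as soon as it contains $\nu$ transmissions or $\lceil Nt/2\rceil$ queries. During stage $k$, the adversary answers with an affine piece of
$$\frac1{4\sqrt K}\max_{k'\le k}T_{ik'}$$
that is active at the query point. This function depends only on $S_1,\dots,S_{k-1}$.

When stage $k$ ends, or the play stops in it, let $S_k$ be the set of agents that made at most $t$ queries in this stage. At most $\lceil Nt/2\rceil/(t+1)\le N/2$ agents are excluded. For stages that never begin, let $S_k=\mathcal V$.

Within stage $k$, call a form $h_{kjr}$ *revealed* if it has appeared in an answer. Let $\mathcal R_i$ be the set of revealed forms owned by $i$ or by an agent that has transmitted in this stage. At any query,
$$|\mathcal R_i|\le\bar\nu t\le K/3.\tag{21}$$
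Let $E_k$ be the span of all coordinate directions with first index less than $k$. The adversary maintains
$$\mathcal M_i\subseteq E_k+\operatorname{span}\{\nabla h:h\in\mathcal R_i\}.\tag{22}$$
This holds at the start of the stage and is preserved by transmissions, even if everybody hears them.

**Step 3:** Show that the answers can preserve (22). Write a query of agent $i$ as an element of $E_k$ plus $\sum_{h\in\mathcal R_i}\alpha_h\nabla h$. At this point $\xi_k=0$, and all coordinates with first index greater than $k$ vanish. For the forms of stage $k$,
$$d_k=\sum_{h\in\mathcal R_i}\alpha_h,\qquad h(\xi)=\begin{cases}d_k+K\alpha_h,&h\in\mathcal R_i,\\ d_k,&h\notin\mathcal R_i.\end{cases}\tag{23}$$

A wall whose form is outside $\mathcal R_i$ has value $d_k-\xi_{k-1}$. If $d_k\le0$, the piece $-\xi_{k-1}$ is at least as large. If $d_k>0$, then some $\alpha_h>0$, and the wall of that form is larger. So the adversary never needs such a wall, and it never uses one.

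Hence an answer to agent $i$ contains at most one form of stage $k$, and this form is in $\mathcal R_i$ or is owned by $i$. This preserves (22). It also shows that a form is first revealed only by a query of its owner.

**Step 4:** Show that the answers are tangents of the final functions. They are minorants by (19), so only exactness must be checked. At a query of stage $k$, all $J_{ik'}$ and $\Lambda_{k'}$ with $k'>k$ vanish. Thus
$$T_{ik'}-T_{ik}=\mathbf 1_{\{i\in S_k\}}(\xi_{k-1})_+-J_{ik},\qquad k'>k.$$
Since $J_{ik}\ge0$, it suffices to prove $J_{ik}\ge\xi_{k-1}$ when $i\in S_k$ and $\xi_{k-1}>0$.

Such an agent has made fewer than $t$ earlier queries in this stage, so it owns an unrevealed form. If $d_k\le\xi_{k-1}/2$, this form gives
$$J_{ik}\ge2(\xi_{k-1}-d_k)\ge\xi_{k-1}.$$
If $d_k>\xi_{k-1}/2$, then (21) and (23) give an $h\in\mathcal R_i$ with $\alpha_h\ge3d_k/K$. Its wall gives
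$$J_{ik}\ge4d_k-\xi_{k-1}>\xi_{k-1}.$$
So the later terms of (19) never exceed $T_{ik}$ at a query of stage $k$, and all answers are exact.

**Step 5:** Count the stages. Suppose that $Q<NtK/4$. The number of completed stages is at most
$$\frac M\nu+\frac{2Q}{Nt}<K.$$
By (22), the coordinate $\xi_K$ vanishes on every memory. By (20), the adversary wins. Lemma 4 therefore gives
$$Q\ge\frac{NtK}4\ge\frac{NK^2}{24\bar\nu}.$$
Since $\bar\nu\le N$, the first inequality of (17) follows. By Theorem 2, $M\ge\sqrt ND/60\ge K/2$. Hence $\bar\nu\le2M/K+1\le4M/K$, which gives the second. ■

*Theorem 4 (Achievable Region):* There are universal constants $0<\kappa_1<\kappa_2$ with the following property. Let Assumptions 1–3 hold on a connected undirected graph, and consider
$$M\ge\kappa(\sqrt N+\gamma)D,\qquad Q\ge\kappa D^2,\qquad MQ\ge\kappa ND^3.\tag{24}$$
These conditions are necessary for achievability with $\kappa=\kappa_1$, and sufficient with $\kappa=\kappa_2$. For time-triggered protocols, the corresponding conditions are $M\ge\kappa ND$ and $Q\ge\kappa D^2$.

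*Proof:* Necessity follows from Theorems 2 and 3. For sufficiency, write the budgets of Theorem 1 as $(AND/s,\ AsD^2)$ with a universal $A\ge1$. Take $\kappa_2=2A^2$ and $s=\lceil AND/M\rceil$.

If $s=1$, both budgets are met. Otherwise $s\le2AND/M$. The first condition of (24) then gives $s\le\min\{\sqrt N,N/\gamma\}$, and the third gives $AsD^2\le Q$. Time-triggered sufficiency is the last claim of Theorem 1. ■

*Remark 3:* A protocol on any prescribed sequence of digraphs, with broadcast or edge-based messages, can be run on the complete graph with no more transmissions. The agents simply ignore what they should not hear. Hence Theorem 3 and the bound $M\ge\sqrt ND/60$ hold for the switching networks of [1].

Conversely, suppose each edge of $\mathcal G$ is active in each direction at least once in every $B$ steps. Repeating each transmission $B$ times extends Theorem 1, with a factor $B$ in transmissions and time. Achievability on general switching digraphs is not claimed.

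## IV. EXAMPLES

*Example 1:* Table 1 evaluates Theorem 4 on several graphs. In all of them, the lower bounds hold with equal Lipschitz constants: the first row has $\gamma=1$, and on a regular graph a constant $\omega$ is optimal in (1). The best time-triggered budgets are always $M=\Theta(ND)$ and $Q=\Theta(D^2)$.

**TABLE 1.** The largest saving in transmissions and its price, up to universal constants.

| Graph | Largest saving $s$ | Least $M$ | Least $Q$ at that $M$ |
|---|---|---|---|
| Complete graph, star | $\sqrt N$ | $\sqrt N\,D$ | $\sqrt N\,D^2$ |
| $\Delta$-regular | $\min\{\Delta,\sqrt N\}$ | $ND/s$ | $sD^2$ |
| Hypercube | $\log N$ | $ND/\log N$ | $D^2\log N$ |
| Ring | $1$ | $ND$ | $D^2$ |

*Example 2:* Suppose one transmission costs as much as $\lambda>0$ evaluations. By Theorem 4 and the inequality $\lambda M+Q\ge2\sqrt{\lambda MQ}$, the least cost $\lambda M+Q$ of an achievable budget is
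$$\Theta\Big(D^2+\sqrt{\lambda ND^3}+\lambda(\sqrt N+\gamma)D\Big).$$
It is attained with $M$ of order $(\sqrt N+\gamma)D+\sqrt{ND^3/\lambda}$ and $Q$ of order $D^2+\sqrt{\lambda ND^3}$.

For time-triggered protocols, the least cost is $\Theta(D^2+\lambda ND)$. Thus event-triggering gains at most a constant factor when $\lambda\le D/N$. Above this price, it gains a factor of order $\min\{\sqrt{\lambda N/D},\sqrt N,N/\gamma\}$.

## V. CONCLUSION

For deterministic protocols with dimension-independent bounds and accuracy $\varepsilon\le CR/(72N)$, the achievable numbers of transmissions and subgradient evaluations have been determined up to universal constants on every connected undirected graph. An event-triggered mechanism can divide the transmissions by any factor up to order $\min\{\sqrt N,N/\gamma\}$ while finishing in $O((CR/\varepsilon)^2)$ steps. It must then multiply the evaluations by the same factor, and this lower bound also holds on switching digraphs. The achievable regions for general digraphs, private constraint sets and randomized protocols are not determined here.
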